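\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\T}{\mathcal{DR}}
\newcommand{\TT}{\overline{\mathcal{DR}}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}[2]{\langle #1 , #2 \rangle}

\title{On a decomposition formula for the proximal operator of a sum of convex functions without the additivity condition}
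\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $f$ and $g$ be proper, lower semicontinuous and convex functions on a Hilbert space, with intersecting domains. Adly, Bourdin and Caubet proved that $\prox_{f+g}=\prox_f\circ\prox^f_g$ if and only if $\partial(f+g)=\partial f+\partial g$. We show that, in finite dimension, this condition can be dropped at the price of one sequence of translations $\vv=(v_k)$, \emph{the same for all points}. Precisely, $\prox_{f+g}(x)=\lim_k\prox_f(y+v_k)$ for all $x$ and all $y\in\prox^{f,\vv}_g(x)$, where $\prox^{f,\vv}_g$ is an operator with nonempty values, defined from $\prox_f$, $\prox_g$ and $\vv$, which reduces to $\prox^f_g$ when $\vv=0$. The result extends to Hilbert spaces under a closedness condition weaker than the Attouch-Brezis condition, and its validity for all pairs characterizes finite dimension. A suitable sequence $\vv$ is produced by an explicit iteration which uses only $\prox_f$ and $\prox_g$. We also treat finite sums of composite functions and maximal monotone operators. Finally we show that a limit cannot be avoided: finitely many proximal evaluations determine $\prox_{f+g}(x)$ only at the points where the original formula applies.
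\end{abstract}

\tableofcontents

\section{Introduction, notations and basics}

\subsection{Introduction}

The proximal operator of J.-J.~Moreau \cite{Moreau} is the elementary step of most splitting methods in convex optimization. This paper is concerned with the problem of expressing $\prox_{f+g}$ through $\prox_f$ and $\prox_g$. Throughout, $\HH$ is a real Hilbert space, and $f$, $g\in\Gamma_0(\HH)$ satisfy $\dom(f)\cap\dom(g)\neq\emptyset$. Notations are collected in Section~\ref{secnot}.

\paragraph{The decomposition formula and the additivity condition.}
S.~Adly, L.~Bourdin and F.~Caubet introduced in \cite{ABC} the \emph{$f$-proximal operator} $\prox^f_g:=(\I+\partial g\circ\prox_f)^{-1}$. Their main result \cite[Theorem~2.8]{ABC} is the formula
\begin{equation}\label{eqold}
\prox_{f+g}=\prox_f\circ\prox^f_g,
\end{equation}
under the additivity condition
\begin{equation}\label{C1}\tag{$\mathrm{C}_1$}
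\partial(f+g)=\partial f+\partial g.
\end{equation}
They also showed that $\prox^f_g(x)$ is the set of fixed points of the generalized Douglas-Rachford operator
$$\TT_{f,g}(x,\cdot):y\mapsto y-\prox_f(y)+\prox_g(x+\prox_f(y)-y).$$
Condition~\eqref{C1} is necessary for \eqref{eqold}. Without it, $\prox^f_g$ may have an empty domain, even for $\HH=\R$ \cite[Example~2.7]{ABC}. The formula was extended in \cite{AB} to the resolvent of a sum of two set-valued maps. For subdifferentials, that extension describes the resolvent of $\partial f+\partial g$, which differs from $\prox_{f+g}$ when \eqref{C1} fails.

\paragraph{What is known without qualification.}
Two kinds of results are available when \eqref{C1} fails. The first kind uses limits. It includes the approximate and sequential sum rules \cite{ABT,HUP,Thibault} and the convergence of the Dykstra-like algorithm to $\prox_{f+g}(x)$ \cite[Theorem~3.3]{BC08}. These results provide one sequence of subgradients, in general unbounded, \emph{for each point}. They do not provide an inner operator in~\eqref{eqold}.

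The second kind is facial reduction, due to J.~M.~Borwein and H.~Wolkowicz \cite{BW}. The closest work to ours in this line is that of M.~S.~Scott \cite{Scott}, who shows that, in finite dimension, the sum rule is restored when $f$ and $g$ are restricted to a suitable affine subspace $S$. One can then apply \eqref{eqold} to $f+\iota_S$ and $g+\iota_S$. However $S$ has to be found, and the new outer factor $\prox_{f+\iota_S}$ is itself the proximal operator of a sum that may violate~\eqref{C1}.

\paragraph{The asymptotic $f$-proximal operator and main result.}
For $v\in\HH$, the functions $f-\ps{v}{\cdot}$ and $g+\ps{v}{\cdot}$ have the sum $f+g$, and their proximal operators are $\prox_f(\cdot+v)$ and $\prox_g(\cdot-v)$. A fixed $v$ has no effect on \eqref{C1}. We show that \eqref{C1} can nevertheless be gained in the limit along a sequence $\vv=(v_k)$. In Section~\ref{sec2} we define
$$\prox^{f,\vv}_g(x):=\{y\in\HH\mid \TT_{f,g}(x,y+v_k)-(y+v_k)\to0\}.$$
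In finite dimension our main result (Theorem~\ref{thm1}) states that, for \emph{every} pair $(f,g)$, there is a sequence $\vv$ such that $\prox^{f,\vv}_g$ has nonempty values and
$$\prox_{f+g}=\Big(\lim_k\prox_f(\cdot+v_k)\Big)\circ\prox^{f,\vv}_g.$$
Thus the unbounded part of the problem does not depend on $x$, and the part that depends on $x$ can be kept bounded on bounded sets (Proposition~\ref{propbounded}). The theorem is stated in an arbitrary Hilbert space and contains~\eqref{eqold}. There the values are nonempty if \eqref{C1} holds, or if the largest subspace contained in $\R^+(\dom(f)-\dom(g))$ is closed. This covers pairs that violate \eqref{C1} although no closed hyperplane separates their domains (Example~\ref{exnosep}).

Three results delimit the theorem. In each infinite-dimensional space some assumption is needed (Proposition~\ref{propdim}). In $\R^n$ the sequence may have to diverge at $n$ different speeds (Example~\ref{exscales}). Lastly, outside the domain of $\prox^f_g$, no finite set of proximal evaluations determines $\prox_{f+g}(x)$ (Appendix~\ref{app}).

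\paragraph{Computation of the translations.}
In Section~\ref{sec3} we prove that $\vv$ can be obtained without any information on the domains. For instance, let $\HH=\R^n$ and let $z_0,z_1,\dots$ be independent standard Gaussian vectors. Then the sequence given by
$$v_{k+1}=v_k-\frac{1}{k+2}\big(\prox_f(z_k+v_k)-\prox_g(z_k-v_k)\big)$$
is almost surely suitable for all $x$ at once. A deterministic version is also given (Theorem~\ref{thm2}). The mechanism is reminiscent of matrix scaling, where diverging scaling factors may produce a convergent sequence of matrices \cite{SK}. The splitting of a minimizing sequence into an infinite part and a finite part is a central idea of the theory of astral space \cite{DST}.

\paragraph{Some other applications.}
Section~\ref{sec4} contains a sequential sum rule in which the divergent terms are fixed in advance, and versions of the main result for finite sums of composite functions and for maximal monotone operators.

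\subsection{Notations and basics}\label{secnot}

We follow the notations of \cite{ABC} and refer to \cite{BC17} for standard facts. The set of proper, lower semicontinuous and convex functions $\HH\to\R\cup\{+\infty\}$ is denoted by $\Gamma_0(\HH)$, the domain of a set-valued map $A$ by $\D(A)$, the indicator function of a set $S$ by $\iota_S$, and $\R^+:=[0,+\infty)$. Unless stated otherwise, limits are taken in norm.

The operator $\prox_f:=(\I+\partial f)^{-1}$ is everywhere defined and firmly nonexpansive. We write
$$F:=f+\tfrac12\|\cdot\|^2,\qquad G:=g+\tfrac12\|\cdot\|^2.$$
The conjugate $F^*$ is finite and differentiable, with $\nabla F^*=\prox_f$. Hence
\begin{equation}\label{eqsmooth}
0\leq F^*(z+d)-F^*(z)-\ps{\prox_f(z)}{d}\leq\tfrac12\|d\|^2
\end{equation}
for all $z$, $d\in\HH$. The function $F-\ps{z}{\cdot}$ is $1$-strongly convex and attains its minimum $-F^*(z)$ at $\prox_f(z)$. Hence
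\begin{equation}\label{eqFY}
\tfrac12\|\prox_f(z)-u\|^2\leq F(u)+F^*(z)-\ps{z}{u}
\end{equation}
for all $z$, $u\in\HH$.

It follows from the definitions (see also \cite[Proposition~3.2]{ABC}) that
\begin{equation}\label{eqchar}
\begin{aligned}
y\in\prox^f_g(x)&\iff \exists p\in\HH,\quad y-p\in\partial f(p)\ \text{ and }\ x-y\in\partial g(p)\\
&\iff \TT_{f,g}(x,y)=y.
\end{aligned}
\end{equation}
In that case $p=\prox_f(y)=\prox_{f+g}(x)$, because $\partial f+\partial g\subset\partial(f+g)$. Moreover $\D(\prox^f_g)=\HH$ if and only if \eqref{C1} holds \cite[Proposition~2.5]{ABC}.

Finally we recall the theorem of Attouch and Brezis \cite{AttBre}: if the cone $\R^+(\dom(f)-\dom(g))$ is a closed linear subspace, then \eqref{C1} holds.

\section{The asymptotic $f$-proximal operator}\label{sec2}

\subsection{Definition and main result}

We use nets in order to cover nonseparable spaces. In a separable space, sequences are enough.

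\begin{definition}[Asymptotic $f$-proximal operator]\label{def1}
Let $\vv=(v_k)$ be a net in $\HH$. The \emph{asymptotic $f$-proximal operator of $g$ along $\vv$} is defined by
$$\prox^{f,\vv}_g(x):=\{y\in\HH\mid \TT_{f,g}(x,y+v_k)-(y+v_k)\to0\}$$
for all $x\in\HH$. We say that $\vv$ is \emph{admissible}, with \emph{limit pair} $(\varphi,\psi)\in\Gamma_0(\HH)^2$, if $\varphi+\psi=f+g$ and
$$\prox_f(z+v_k)\to\prox_\varphi(z),\qquad \prox_g(z-v_k)\to\prox_\psi(z)$$
for all $z\in\HH$. If in addition $\partial\varphi+\partial\psi=\partial(f+g)$, we say that $\vv$ is \emph{regularizing}.
\end{definition}

The zero sequence is admissible and gives back $\prox^f_g$. It is regularizing if and only if \eqref{C1} holds.

\begin{lemma}\label{lemadm}
Let $\vv$ be admissible with limit pair $(\varphi,\psi)$. Then $\prox^{f,\vv}_g=\prox^\varphi_\psi$, and $\prox_f(y+v_k)\to\prox_{f+g}(x)$ whenever $y\in\prox^{f,\vv}_g(x)$. Moreover $\D(\prox^{f,\vv}_g)=\HH$ if and only if $\vv$ is regularizing.
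\end{lemma}

\begin{proof}
Let $x$, $y\in\HH$ and $p_k:=\prox_f(y+v_k)$. Since $p_k\to\prox_\varphi(y)$ and $\prox_g$ is nonexpansive,
\begin{equation}\label{eqlimDR}
\TT_{f,g}(x,y+v_k)-v_k=y-p_k+\prox_g(x+p_k-y-v_k)\to\TT_{\varphi,\psi}(x,y).
\end{equation}
It remains to apply \eqref{eqchar}, and the two facts stated after it, to $(\varphi,\psi)$.
\end{proof}

\begin{example}\label{ex1}
Let $\HH=\R^2$, let $f$ be the indicator function of $\{u_1\leq0\}$, and let $g(u)=-\sqrt{u_1u_2}$ on $(\R^+)^2$, with $g=+\infty$ elsewhere. Then $\prox_{f+g}(x)=(0,x_2^+)$. Since $\partial g(0,t)=\emptyset$ for $t>0$, the set $\prox^f_g(x)$ is empty when $x_2>0$. Take $v_k=(k,0)$. Then $\prox_f(z+v_k)\to(0,z_2)$. The point $\prox_g(z-v_k)$ minimizes $g(u)+ku_1+\frac12\|u-z\|^2$, so it tends to $(0,z_2^+)$. Thus $\vv$ is admissible with limit pair $(\iota_{\{0\}\times\R},\iota_{\{0\}\times\R^+})$, and $\prox^{f,\vv}_g(x)=\R\times\{x_2^+\}$ for all $x$.
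\end{example}

Our task is to construct regularizing nets in general. Consider the convex cone $K$ and the linear subspace $E$ given by
$$K:=\R^+(\dom(f)-\dom(g)),\qquad E:=K\cap(-K),$$
together with the condition
\begin{equation}\label{C2}\tag{$\mathrm{C}_2$}
E\text{ is closed.}
\end{equation}

\begin{remark}\label{remC2}
Condition~\eqref{C2} always holds in finite dimension. The Attouch-Brezis condition means that \eqref{C2} holds \emph{and} $K=E$. Condition~\eqref{C2} also holds, for every $f$, when $\dom(g)$ is invariant under translation by a closed subspace of finite codimension, since $E$ then contains that subspace. This is the case when $\dom(g)$ is defined by a convex constraint on finitely many continuous linear forms.
\end{remark}

Fix $a\in\dom(f)\cap\dom(g)$. The affine subspace $a+E$ contains $\dom(f)\cap\dom(g)$, so it does not depend on $a$. Let $f_E$ and $g_E$ be the lower semicontinuous hulls of $f+\iota_{a+E}$ and $g+\iota_{a+E}$. Replacing $(f,g)$ by $(f(a+\cdot),g(a+\cdot))$ leaves $E$ unchanged and conjugates all the above operators by a translation. \emph{In the proofs we therefore assume that $a=0$.} We then have
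\begin{equation}\label{eqsandwich}
f\leq f_E\leq f+\iota_E,\qquad g\leq g_E\leq g+\iota_E.
\end{equation}
In particular $f_E$, $g_E\in\Gamma_0(\HH)$. We set $F_E:=f_E+\frac12\|\cdot\|^2$, so that $F_E^*(z)=\sup_{u\in E}\{\ps{z}{u}-F(u)\}$, and we define $G_E$ in the same way.

The next lemma is the facial reduction part of the argument, and its idea is not new (see \cite{BW,Scott} and \cite[Theorem~6.1]{Scott2}).

\begin{lemma}\label{lemface}
Assume that $a=0$.
\begin{enumerate}
\item[\rm(i)] If a finite sum of elements of $\dom(f)\cup(-\dom(g))$ belongs to $E$, then each of its terms belongs to $E$.
\item[\rm(ii)] It holds that $f_E+g_E=f+g$.
\item[\rm(iii)] Under \eqref{C2}, $f_E=f+\iota_E$, $g_E=g+\iota_E$ and $\partial f_E+\partial g_E=\partial(f+g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The terms $c_i$ belong to $K$. If their sum $s$ belongs to $E$, then $-c_i=-s+\sum_{j\neq i}c_j\in K$.

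(ii) This follows from \eqref{eqsandwich} and $\dom(f+g)\subset E$.

(iii) The functions $f+\iota_E$ and $g+\iota_E$ are lower semicontinuous. Each $e\in E$ can be written $e=\lambda(u-u')$ with $\lambda>0$, $u\in\dom(f)$ and $u'\in\dom(g)$, and then $u$, $u'\in E$ by (i). Hence
\begin{equation}\label{eqcone}
\R^+(\dom(f_E)-\dom(g_E))=E,
\end{equation}
and the theorem of Attouch and Brezis applies to $(f_E,g_E)$.
\end{proof}

We now show that $(f_E,g_E)$ can be reached by translations. The following lemma is the key step. It provides a single vector $v$ for an arbitrary finite family of points.

\begin{lemma}\label{lemkey}
Assume that $a=0$. Let $W$ be a closed subspace of $\HH$ contained in $E$, let $z_1,\dots,z_N\in\HH$ and let $\eps>0$. There exists $v\in W^\perp$ such that
$$\sum_{i=1}^N\big(F^*(z_i+v)+G^*(z_i-v)\big)\leq\sum_{i=1}^N\big(F_E^*(z_i)+G_E^*(z_i)\big)+\eps.$$
\end{lemma}

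\begin{proof}
For $U=(u_1,\dots,u_N,u'_1,\dots,u'_N)\in\HH^{2N}$, set
\begin{align*}
\Theta(U)&:=\sum_{i=1}^N\big(F(u_i)-\ps{z_i}{u_i}+G(u'_i)-\ps{z_i}{u'_i}\big),\\
s(U)&:=\proj_{W^\perp}\Big(\sum_{i=1}^N(u_i-u'_i)\Big).
\end{align*}
The function $\Theta\in\Gamma_0(\HH^{2N})$ is strongly convex and finite at $0$. For each integer $t\geq1$, let $U_t=(u_{t,i},u'_{t,i})_i$ be the minimizer of $\Theta+\frac t2\|s(\cdot)\|^2$, and let $v_t:=-t\,s(U_t)\in W^\perp$. The penalty is differentiable, so the optimality conditions read
$$z_i+v_t\in\partial F(u_{t,i}),\qquad z_i-v_t\in\partial G(u'_{t,i}).$$
Adding the corresponding Fenchel-Young equalities gives
\begin{equation}\label{eqpen}
\sum_{i=1}^N\big(F^*(z_i+v_t)+G^*(z_i-v_t)\big)=-t\|s(U_t)\|^2-\Theta(U_t)\leq-\Theta(U_t).
\end{equation}
We have $\Theta(U_t)+\frac t2\|s(U_t)\|^2\leq\Theta(0)$. Since $\Theta$ is coercive and bounded below, $(U_t)$ is bounded and $s(U_t)\to0$. Along a subsequence, $U_t$ converges weakly to some $U=(u_i,u'_i)_i$, with $s(U)=0$ and $\Theta(U)\leq\liminf\Theta(U_t)<+\infty$. Thus $u_i\in\dom(f)$, $u'_i\in\dom(g)$ and $\sum_i(u_i-u'_i)\in W\subset E$. By Lemma~\ref{lemface}(i), all the $u_i$ and $u'_i$ belong to $E$. Along the subsequence we get
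$$\limsup\big(-\Theta(U_t)\big)\leq-\Theta(U)\leq\sum_{i=1}^N\big(F_E^*(z_i)+G_E^*(z_i)\big).$$
In view of \eqref{eqpen}, the vector $v=v_t$ is suitable for $t$ large in the subsequence.
\end{proof}

\begin{proposition}\label{proplimit}
There exists an admissible net $\vv$ with limit pair $(f_E,g_E)$. If $\HH$ is separable, $\vv$ can be taken to be a sequence. Under \eqref{C2}, it can moreover be taken in $E^\perp$.
\end{proposition}

\begin{proof}
Let $Z=\{z_1,\dots,z_N\}\subset\HH$ and $\delta>0$. Choose $u_i$, $u'_i\in E$ such that
\begin{equation}\label{eqalmost}
F(u_i)+F_E^*(z_i)-\ps{z_i}{u_i}\leq\delta,\qquad G(u'_i)+G_E^*(z_i)-\ps{z_i}{u'_i}\leq\delta.
\end{equation}
Let $W$ be the span of these $2N$ vectors, or let $W=E$ if \eqref{C2} holds. Let $v\in W^\perp$ be given by Lemma~\ref{lemkey} with $\eps=\delta$. We apply \eqref{eqFY} to $f$ at $(z_i+v,u_i)$ and to $g$ at $(z_i-v,u'_i)$, and we add. Since $\ps{v}{u_i}=\ps{v}{u'_i}=0$, Lemma~\ref{lemkey} and \eqref{eqalmost} yield
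$$\frac12\sum_{i=1}^N\big(\|\prox_f(z_i+v)-u_i\|^2+\|\prox_g(z_i-v)-u'_i\|^2\big)\leq(2N+1)\delta.$$
On the other hand $F_E=F$ and $G_E=G$ on $E$. So \eqref{eqFY} applied to $f_E$ and $g_E$, together with \eqref{eqalmost}, gives
$$\tfrac12\|\prox_{f_E}(z_i)-u_i\|^2\leq\delta,\qquad\tfrac12\|\prox_{g_E}(z_i)-u'_i\|^2\leq\delta.$$
As $\delta$ is arbitrary, for each finite set $Z$ and each $\eps>0$ there is a vector $v_{Z,\eps}$ such that
$$\|\prox_f(z+v_{Z,\eps})-\prox_{f_E}(z)\|+\|\prox_g(z-v_{Z,\eps})-\prox_{g_E}(z)\|\leq\eps$$
for all $z\in Z$. Direct the pairs $(Z,\eps)$ by increasing $Z$ and decreasing $\eps$. By Lemma~\ref{lemface}(ii), the resulting net is admissible.

If $(z_i)_{i\geq1}$ is dense in $\HH$, let $v_k$ be the vector associated with $\{z_1,\dots,z_k\}$ and $1/k$. The two convergences hold at each $z_i$, and hence on $\HH$ because all the maps involved are nonexpansive.
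\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm1}
Let $f$, $g\in\Gamma_0(\HH)$ with $\dom(f)\cap\dom(g)\neq\emptyset$. There exists an admissible net $\vv=(v_k)$, which is a sequence if $\HH$ is separable, with the following properties.
\begin{enumerate}
\item[\rm(i)] For all $x\in\HH$ and all $y\in\prox^{f,\vv}_g(x)$,
\begin{equation}\label{eqnew}
\prox_{f+g}(x)=\lim_k\prox_f(y+v_k).
\end{equation}
\item[\rm(ii)] If $y\in\prox^f_g(x)$, then $y\in\prox^{f,\vv}_g(x)$ and $\lim_k\prox_f(y+v_k)=\prox_f(y)$.
\item[\rm(iii)] If \eqref{C1} or \eqref{C2} holds, then $\vv$ is regularizing and $\D(\prox^{f,\vv}_g)=\HH$. In particular this is true for every pair $(f,g)$ when $\HH$ is finite-dimensional.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\vv$ be given by Proposition~\ref{proplimit}. Lemma~\ref{lemadm} gives (i) and the equality $\prox^{f,\vv}_g=\prox^{f_E}_{g_E}$.

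Let $y\in\prox^f_g(x)$ and $p:=\prox_f(y)$. Then $p\in\dom(f)\cap\dom(g)\subset E$. From \eqref{eqsandwich} we get $\partial f(p)\subset\partial f_E(p)$ and $\partial g(p)\subset\partial g_E(p)$. By \eqref{eqchar}, $y\in\prox^{f_E}_{g_E}(x)$ and $p=\prox_{f_E}(y)$. This proves (ii).

Under \eqref{C1} we have $\D(\prox^f_g)=\HH$, so (iii) follows from (ii) and Lemma~\ref{lemadm}. Under \eqref{C2} it follows from Lemmas~\ref{lemface}(iii) and~\ref{lemadm}.
\end{proof}

Items (i) and (ii) give back \eqref{eqold} under \eqref{C1}. In Example~\ref{ex1} the vectors $v_k$ are normal to a hyperplane which separates the two domains. Theorem~\ref{thm1} also applies when there is no such hyperplane.

\begin{example}\label{exnosep}
Let $\HH=\ell^2(\N)$, with canonical basis $(e_n)_{n\geq0}$, and let
$$C:=\Big\{u\in\HH\ \Big|\ \sum_{n\geq1}(n^2u_n^2-u_n)\leq u_0\Big\}.$$
The $n$-th term is convex, continuous and at least $-1/(4n^2)$, so $C$ is closed and convex. Take $f=\iota_C$ and $g=\iota_{-C}$. Adding the inequalities for $u$ and $-u$ shows that $C\cap(-C)=\{0\}$. Since $K=\R^+C$, we get $E=\{0\}$, and \eqref{C2} holds. Now let $d$ satisfy $\ps{d}{u}\leq0$ for all $u\in C$. Testing with $u=te_n+(n^2t^2-t)e_0$, $t\in\R$, gives $d_n=d_0$ for all $n$, so $d=0$. Therefore no closed hyperplane separates $C$ and $-C$, and $\partial f(0)=\partial g(0)=\{0\}$. Here $\D(\prox^f_g)=\{0\}$, whereas $\D(\prox^{f,\vv}_g)=\HH$.
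\end{example}

\subsection{Properties}

We first show that, once $\vv$ is fixed, the inner operator can be kept bounded on bounded sets.

\begin{proposition}\label{propbounded}
Assume \eqref{C2}, let $\vv$ be given by Proposition~\ref{proplimit}, and set $Y(x):=\proj_E(\prox^{f,\vv}_g(x))$. Then $\prox^{f,\vv}_g(x)=Y(x)+E^\perp$, and $Y$ maps bounded sets to bounded sets. If $\HH$ is finite-dimensional, then, for all $R>0$,
$$\sup_{\|x\|\leq R}\ \sup_{y\in Y(x)}\|\prox_f(y+v_k)-\prox_{f+g}(x)\|\to0.$$
\end{proposition}

\begin{proof}
The values of $\partial f_E$ and $\partial g_E$ are invariant under translation by $E^\perp$. With \eqref{eqchar}, this gives the first claim. Let $\|x\|\leq R$, $y\in Y(x)$ and $p:=\prox_{f+g}(x)$. Then $y-p\in\partial f_E(p)$ and $x-y\in\partial g_E(p)$. For $u\in\dom(f_E)$ and $u'\in\dom(g_E)$, the two subgradient inequalities add up to
$$\ps{y}{u-u'}\leq f(u)+g(u')-(f+g)(p)+\ps{p}{u-p}-\ps{x}{u'-p}.$$
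The point $p$ stays in a bounded set and $f+g$ has a continuous affine minorant. So the right-hand side is bounded above independently of $x$ and $y$. By \eqref{eqcone} and the uniform boundedness principle in $E$, the vectors $y$ stay in a bounded set. The last claim holds because pointwise convergence of nonexpansive maps is uniform on compact sets.
\end{proof}

A regularizing sequence cannot in general be taken on a ray, nor at bounded distance from a proper subspace.

\begin{example}\label{exscales}
Let $\HH=\R^n$. Set $r_{n+1}:=0$ and $r_i(u):=\sqrt{u_i+r_{i+1}(u)}$ for $i=n,\dots,1$. These functions are concave and continuous on the closed convex set where all the radicands are nonnegative. Let $f:=-r_1$ on this set, $f:=+\infty$ elsewhere, and $g:=\iota_{\{0\}}$. If $r_i(u)=0$ for some $i$, the derivative of $f$ at $u$ in the $i$-th coordinate direction is $-\infty$, so $\partial f(u)=\emptyset$. At the other points of its domain, $f$ is differentiable with
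$$\frac{\partial f}{\partial u_i}(u)=-\frac{1}{2^i\,r_1(u)\cdots r_i(u)}.$$
Let $\vv$ be any regularizing sequence. By Lemma~\ref{lemadm} there is $y$ such that $p_k:=\prox_f(y+v_k)\to0$. Then $v_k=\nabla f(p_k)+p_k-y$, and $r_i(p_k)\to0$ for all $i$. Consequently the coordinates of $v_k$ satisfy
$$|v_{k,1}|\to+\infty\qquad\text{and}\qquad|v_{k,i+1}|/|v_{k,i}|\to+\infty\quad(1\leq i<n).$$
\end{example}

The last assertion of Theorem~\ref{thm1} characterizes finite dimension.

\begin{proposition}\label{propdim}
If $\HH$ is infinite-dimensional, there exist $f$, $g\in\Gamma_0(\HH)$, with intersecting domains, such that $\D(\prox^{f,\vv}_g)\neq\HH$ for every net $\vv$.
\end{proposition}

\begin{proof}
Let $(e_n)$ be an orthonormal sequence. Let $M$ and $N$ be the closed spans of $(e_{2n})_{n\geq1}$ and $(e_{2n}+\frac1ne_{2n+1})_{n\geq1}$. The vector $x:=\sum_{n\geq1}\frac1ne_{2n+1}$ lies in the closure of $M+N$ but not in $M+N$. Take $f=\iota_{M^\perp}$ and $g=\iota_{N^\perp}$. By \eqref{eqchar}, $\D(\prox^f_g)=(M+N)^\perp+M+N$, which does not contain $x$.

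Suppose that $y\in\prox^{f,\vv}_g(x)$ and $y'\in\prox^{f,\vv}_g(0)$. The operator $\TT_{f,g}$ is linear on $\HH\times\HH$. Subtracting the two limits of Definition~\ref{def1} gives $\TT_{f,g}(x,y-y')=y-y'$. Thus $x\in\D(\prox^f_g)$, a contradiction.
\end{proof}

\section{Algorithms and relations with the Douglas-Rachford operator}\label{sec3}

The construction of Section~\ref{sec2} uses the subspace $E$. We now obtain regularizing sequences from $\prox_f$ and $\prox_g$ alone. In this section $\HH$ is separable, and $\mu$ is a Borel probability measure on $\HH$ which has a finite second moment and gives positive mass to every open ball. One may take a suitably weighted sum of Dirac masses on a dense sequence or, in finite dimension, the standard Gaussian measure.

\subsection{A minimization problem for the translations}

For $v\in\HH$, we define
$$\Phi(v):=\int_\HH\big(F^*(z+v)+G^*(z-v)\big)\,d\mu(z).$$
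By \eqref{eqsmooth}, $\Phi$ is finite, convex and differentiable, with
\begin{gather}
\nabla\Phi(v)=\int_\HH\big(\prox_f(z+v)-\prox_g(z-v)\big)\,d\mu(z),\label{eqgrad}\\
\Phi(v+d)\leq\Phi(v)+\ps{\nabla\Phi(v)}{d}+\|d\|^2.\label{eqdescent}
\end{gather}

\begin{proposition}\label{propmin}
Assume \eqref{C2}. Then $\Phi$ is bounded below, and there exists $w\in\HH$ such that every minimizing sequence of $\Phi$ is regularizing, with limit pair $(f_E-\ps{w}{\cdot},\,g_E+\ps{w}{\cdot})$.
\end{proposition}

\begin{proof}
Translating $\mu$ as well, we assume that $a=0$.

\emph{Step 1: choice of $w$.} Let $\Phi_E$ be defined as $\Phi$, with $(F_E,G_E)$ in place of $(F,G)$. The value $\Phi_E(v)$ depends only on $\proj_E(v)$. Let $\bar z$ be the mean of $\mu$. For $u\in\dom(f_E)$ and $u'\in\dom(g_E)$, the Fenchel-Young inequality gives
$$\Phi_E(v)\geq\ps{v}{u-u'}+\ps{\bar z}{u+u'}-F(u)-G(u').$$
By \eqref{eqcone} and the uniform boundedness principle, the sublevel sets of $\Phi_E$ in $E$ are bounded. Hence $\Phi_E$ has a minimizer $w$ on $E$, which is also a minimizer on $\HH$. Replacing $(f,g)$ by $(f-\ps{w}{\cdot},g+\ps{w}{\cdot})$ leaves $E$ unchanged and turns $\Phi$, $\Phi_E$ into $\Phi(\cdot+w)$, $\Phi_E(\cdot+w)$. So we may assume that $w=0$. With $P:=\prox_{f_E}$ and $Q:=\prox_{g_E}$, the equality $\nabla\Phi_E(0)=0$ reads
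\begin{equation}\label{eqbalance}
\int_\HH P\,d\mu=\int_\HH Q\,d\mu.
\end{equation}

\emph{Step 2: an error bound.} Set
$$h_v(z):=F^*(z+v)+G^*(z-v)-F_E^*(z)-G_E^*(z).$$
Since $P(z)\in E$, we have $F(P(z))-\ps{z}{P(z)}=-F_E^*(z)$, and similarly for $Q(z)$. We apply \eqref{eqFY} to $f$ at $(z+v,P(z))$ and to $g$ at $(z-v,Q(z))$. With
$$\rho_v(z):=\|\prox_f(z+v)-P(z)\|+\|\prox_g(z-v)-Q(z)\|,$$
we obtain
\begin{equation}\label{eqpoint}
\tfrac14\rho_v(z)^2\leq h_v(z)-\ps{v}{P(z)-Q(z)}.
\end{equation}
By \eqref{eqbalance}, the last term has integral zero. Thus, for all $v\in\HH$,
\begin{equation}\label{eqerror}
\frac14\int_\HH\rho_v^2\,d\mu\leq\int_\HH h_v\,d\mu=\Phi(v)-\Phi_E(0).
\end{equation}
In particular $\inf\Phi\geq\Phi_E(0)$.

\emph{Step 3: $\inf\Phi=\Phi_E(0)$.} Let $v\in E^\perp$. Then $h_v\geq0$ by \eqref{eqpoint}. The upper bound in \eqref{eqsmooth} for $F^*$, $G^*$ and the lower bound for $F_E^*$, $G_E^*$ give
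$$0\leq h_v(z+d)\leq h_v(z)+\ps{\nabla h_v(z)}{d}+\|d\|^2.$$
The choice $d=-\frac12\nabla h_v(z)$ shows that $\|\nabla h_v(z)\|^2\leq4h_v(z)$. Therefore $h_v(z+d)\leq(\sqrt{h_v(z)}+\|d\|)^2$ for all $d$, that is, $\sqrt{h_v}$ is $1$-Lipschitz.

Let $(z_i)_{i\geq1}$ be dense in $\HH$. Lemma~\ref{lemkey} with $W=E$ provides $w_k\in E^\perp$ such that $\sum_{i\leq k}h_{w_k}(z_i)\leq1/k$. By the Lipschitz property, $h_{w_k}\to0$ pointwise on $\HH$ and $h_{w_k}(z)\leq(1+\|z-z_1\|)^2$. Dominated convergence yields $\Phi(w_k)\to\Phi_E(0)$.

\emph{Step 4: conclusion.} Let $(v_k)$ be any minimizing sequence. By \eqref{eqerror} and Step~3, $\rho_{v_k}\to0$ in $L^2(\mu)$. Each $\rho_v$ is $4$-Lipschitz. So, for $z\in\HH$ and $r>0$,
$$\rho_{v_k}(z)\leq4r+\mu(B(z,r))^{-1/2}\,\|\rho_{v_k}\|_{L^2(\mu)},$$
where $B(z,r)$ is the open ball. Hence $\rho_{v_k}(z)\to0$ for all $z$. By Lemma~\ref{lemface}, $(v_k)$ is regularizing with limit pair $(f_E,g_E)$.
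\end{proof}

\subsection{Two algorithms that compute a regularizing sequence}

\begin{theorem}\label{thm2}
Assume \eqref{C2} and let $v_0\in\HH$. The sequence given by
\begin{equation}\label{A1}\tag{$\mathcal{A}_1$}
v_{k+1}=v_k-\frac12\int_\HH\big(\prox_f(z+v_k)-\prox_g(z-v_k)\big)\,d\mu(z)
\end{equation}
is regularizing. If $z_0,z_1,\dots$ are independent with law $\mu$, then the sequence given by
\begin{equation}\label{A2}\tag{$\mathcal{A}_2$}
v_{k+1}=v_k-\frac1{k+2}\big(\prox_f(z_k+v_k)-\prox_g(z_k-v_k)\big)
\end{equation}
is almost surely regularizing. In both cases (on one event of probability one in the second), $\D(\prox^{f,\vv}_g)=\HH$ and \eqref{eqnew} holds for all $x\in\HH$ and all $y\in\prox^{f,\vv}_g(x)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{propmin} and Lemma~\ref{lemadm}, it suffices to prove that $\Phi(v_k)\to\inf\Phi$ almost surely. We use the classical supermartingale argument (see \cite{RS}), with details because $\Phi$ may have no minimizer.

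By \eqref{eqgrad}, both algorithms can be written $v_{k+1}=v_k-\gamma_k(\nabla\Phi(v_k)+\eta_k)$. Conditionally on the past $\mathcal F_k$, the vector $\eta_k$ has mean zero and second moment at most $\sigma^2$. For \eqref{A1}, $\gamma_k=\frac12$ and $\sigma=0$. For \eqref{A2}, $\gamma_k=\frac1{k+2}$ and $\sigma^2=4\int\|z\|^2d\mu(z)$, since the integrand in \eqref{eqgrad} is $2$-Lipschitz in $z$. In both cases
$$\gamma_k\leq\tfrac12,\qquad\sum_k\gamma_k=+\infty,\qquad\sum_k\sigma^2\gamma_k^2<+\infty,$$
and $v_k$ is square integrable by induction. From \eqref{eqdescent},
$$\Ex[\Phi(v_{k+1})\mid\mathcal F_k]\leq\Phi(v_k)-\frac{\gamma_k}2\|\nabla\Phi(v_k)\|^2+\sigma^2\gamma_k^2.$$
So $\Phi(v_k)-\inf\Phi+\sum_{j\geq k}\sigma^2\gamma_j^2$ is a nonnegative supermartingale, and $\Phi(v_k)$ converges almost surely. Taking expectations also gives $\sum_k\gamma_k\Ex\|\nabla\Phi(v_k)\|^2<+\infty$. Next, for each $v\in\HH$, the convexity of $\Phi$ gives
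$$\Ex\|v_{k+1}-v\|^2\leq\Ex\|v_k-v\|^2-2\gamma_k\big(\Ex\Phi(v_k)-\Phi(v)\big)+\gamma_k^2\big(\Ex\|\nabla\Phi(v_k)\|^2+\sigma^2\big).$$
The last term is summable and $\sum_k\gamma_k=+\infty$. Hence $\liminf\Ex\Phi(v_k)\leq\Phi(v)$. As $v$ is arbitrary, Fatou's lemma shows that the nonnegative limit of $\Phi(v_k)-\inf\Phi$ has expectation zero.
\end{proof}

\subsection{Consequences for the Douglas-Rachford operator}

Once a regularizing sequence is known, it enters the Douglas-Rachford iterations only through their starting point. Recall that the classical Douglas-Rachford operator is $\T_{f,g}(y):=\TT_{f,g}(\prox_f(y),y)$.

\begin{proposition}\label{propDR}
Let $\vv$ be a regularizing sequence.
\begin{enumerate}
\item[\rm(i)] Let $x$, $y_0\in\HH$. For each $j\in\N$ the limit
$$y_j:=\lim_k\big(\TT_{f,g}(x,\cdot)^j(y_0+v_k)-v_k\big)$$
exists, and $(y_j)$ converges weakly to an element of $\prox^{f,\vv}_g(x)$.
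\item[\rm(ii)] It holds that
$$\argmin\,(f+g)=\Big\{\lim_k\prox_f(y+v_k)\ \Big|\ y\in\HH,\ \T_{f,g}(y+v_k)-(y+v_k)\to0\Big\}.$$
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(\varphi,\psi)$ be the limit pair. The maps $\TT_{f,g}(x,\cdot+v_k)-v_k$ are uniformly Lipschitz and converge pointwise by \eqref{eqlimDR}. So their iterates converge, and $y_{j+1}=\TT_{\varphi,\psi}(x,y_j)$. By \cite[Theorem~3.3]{ABC}, such a sequence converges weakly to an element of $\prox^\varphi_\psi(x)$ as soon as this set is nonempty. This gives (i).

Similarly $\T_{f,g}(y+v_k)-v_k\to\T_{\varphi,\psi}(y)$. The right-hand side in (ii) is thus the image under $\prox_\varphi$ of the set of fixed points of $\T_{\varphi,\psi}$. Since $(\varphi,\psi)$ satisfies the additivity condition, this image is $\argmin\,(\varphi+\psi)$ \cite[Proposition~3.8]{ABC}.
\end{proof}

\section{Some other applications and open questions}\label{sec4}

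\subsection{A sum rule with a fixed divergent sequence}

In the sequential sum rules of \cite{ABT,Thibault}, the divergent sequences depend on the point and on the subgradient. Under \eqref{C2} in a separable space, and so for every pair in finite dimension, one sequence serves for the whole graph of $\partial(f+g)$.

\begin{proposition}\label{propsum}
Let $\vv$ be a regularizing sequence and let $p$, $s\in\HH$. Then $s\in\partial(f+g)(p)$ if and only if there exist sequences $p_k\to p$, $q_k\to p$, $b_k\to b$ and $c_k\to c$ such that
$$b+c=s,\qquad b_k+v_k\in\partial f(p_k),\qquad c_k-v_k\in\partial g(q_k).$$
\end{proposition}

\begin{proof}
Let $(\varphi,\psi)$ be the limit pair. If $b\in\partial\varphi(p)$, set $p_k:=\prox_f(p+b+v_k)$ and $b_k:=p+b-p_k$. Then $p_k\to\prox_\varphi(p+b)=p$, $b_k\to b$ and $b_k+v_k\in\partial f(p_k)$. Conversely, given such sequences, passing to the limit in $p_k=\prox_f(p_k+b_k+v_k)$ gives $p=\prox_\varphi(p+b)$, that is, $b\in\partial\varphi(p)$. The same holds for $\psi$, and $\partial(f+g)=\partial\varphi+\partial\psi$.
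\end{proof}

\subsection{Finite sums and maximal monotone operators}

In this section all spaces are finite-dimensional. Let $A$ be a maximal monotone operator, with resolvent $\J_A:=(\I+A)^{-1}$, and let $B$ be a set-valued map. The inclusion $x\in p+A(p)+B(p)$ holds if and only if $p=\J_A(y)$ and $x\in y+B(p)$ for some $y$. This is the identity
\begin{equation}\label{eqres}
\J_{A+B}=\J_A\circ(\I+B\circ\J_A)^{-1}
\end{equation}
of \cite{AB}. Its two sides may be empty. The next two results make it valid with nonempty values on the whole space.

\begin{proposition}\label{propseveral}
For $1\leq i\leq m$, let $L_i:\HH\to\HH_i$ be linear and let $f_i\in\Gamma_0(\HH_i)$. Assume that $h:=\sum_if_i\circ L_i$ is proper. There exist sequences $(v^i_k)_k$ in $\HH_i$ with $\sum_iL_i^*v^i_k=0$, and functions $\varphi_i\in\Gamma_0(\HH_i)$, such that $\prox_{f_i}(\cdot+v^i_k)\to\prox_{\varphi_i}$ pointwise and
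$$h=\sum_{i=1}^m\varphi_i\circ L_i,\qquad\partial h=\sum_{i=1}^mL_i^*\circ\partial\varphi_i\circ L_i.$$
In particular, if $L_1=\I$, then
$$\prox_h=\prox_{\varphi_1}\circ\Big(\I+\sum_{i=2}^mL_i^*\circ\partial\varphi_i\circ L_i\circ\prox_{\varphi_1}\Big)^{-1}.$$
\end{proposition}

\begin{proof}
We may assume that $0\in\dom(h)$. Let $\Delta$ be the range of $L:=(L_1,\dots,L_m)$. On $\HH_1\times\dots\times\HH_m$ consider $f(u):=\sum_if_i(u_i)$ and $g:=\iota_\Delta$. Then $\Delta\subset E$ and $g_E=g$. Proposition~\ref{proplimit} provides an admissible sequence in $E^\perp\subset\Delta^\perp=\ker L^*$, with limit pair $(f_E,g)$.

Let $E_i:=\{u_i\in\HH_i\mid(0,\dots,u_i,\dots,0)\in E\}$. Each $u\in\dom(f)$ is the sum of the $m$ vectors $(0,\dots,u_i,\dots,0)$, which belong to $\dom(f)$. By Lemma~\ref{lemface}(i), $u\in E$ if and only if $u_i\in E_i$ for all $i$. Thus $f_E(u)=\sum_i\varphi_i(u_i)$ with $\varphi_i:=f_i+\iota_{E_i}$, and the proximal operators converge componentwise.

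The equality $f_E+g=f+g$ means that $h=f_E\circ L$. By \eqref{eqcone}, $\R^+(\dom(f_E)-\Delta)$ is a subspace. Under this condition $\partial(f_E\circ L)=L^*\circ\partial f_E\circ L$ \cite[Theorem~16.47]{BC17}. The last claim follows from \eqref{eqres}.
\end{proof}

For monotone operators there is no function to minimize, and we use successive separations, as in \cite{BW}.

\begin{proposition}\label{propmono}
Let $A$, $B:\HH\rightrightarrows\HH$ be maximal monotone, with $\D(A)\cap\D(B)\neq\emptyset$. There exist a sequence $(v_k)$ and maximal monotone operators $A'$, $B'$ such that $\J_A(\cdot+v_k)\to\J_{A'}$ and $\J_B(\cdot-v_k)\to\J_{B'}$ pointwise, and such that $A'+B'$ is a maximal monotone extension of $A+B$. In particular \eqref{eqres} holds for $(A',B')$ with nonempty values on $\HH$.
\end{proposition}

\begin{proof}
We may assume that $0\in\D(A)\cap\D(B)$. The closures $C$ of $\D(A)$ and $C'$ of $\D(B)$ are convex, and $A+B$ is maximal monotone if their relative interiors meet \cite[Theorem~12.41 and Corollary~12.44]{RW}. In that case $v_k=0$ is suitable. We argue by induction on the dimension of the span of $C\cup C'$. Dimension zero falls under the case just treated.

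Assume that the relative interiors are disjoint. By proper separation \cite[Theorem~11.3]{Rock}, there is $d$ such that $\ps{d}{\cdot}\leq0$ on $C$, $\ps{d}{\cdot}\geq0$ on $C'$ and $C\cup C'\not\subset d^\perp$. Let $z\in\HH$, $t>0$ and $p_t:=\J_A(z+td)$. If $u\in d^\perp$ and $b\in A(u)$, monotonicity gives
\begin{equation}\label{eqmono}
\ps{z-p_t-b}{p_t-u}\geq-t\ps{d}{p_t}\geq0.
\end{equation}
Taking $u=0$, we see that $(p_t)$ is bounded and that $\ps{d}{p_t}\to0$ as $t\to+\infty$. The same holds for $\J_B(z-td)$. By the Arzel\`a-Ascoli theorem, there is a sequence $t_j\to+\infty$ along which $\J_A(\cdot+t_jd)$ and $\J_B(\cdot-t_jd)$ converge pointwise. The limits are firmly nonexpansive on $\HH$. Hence they are the resolvents of maximal monotone operators $A_1$ and $B_1$, with $\D(A_1)\subset C\cap d^\perp$ and $\D(B_1)\subset C'\cap d^\perp$.

Passing to the limit in \eqref{eqmono} shows that $(u,b)$ is monotonically related to the whole graph of $A_1$. By maximality, $A(u)\subset A_1(u)$ for all $u\in d^\perp$. Likewise $B(u)\subset B_1(u)$. Since $\D(A)\cap\D(B)\subset d^\perp$, the operator $A_1+B_1$ extends $A+B$, and $0\in\D(A_1)\cap\D(B_1)$.

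The dimension has decreased, so the induction hypothesis applies to $(A_1,B_1)$. It provides $A'$, $B'$ and a sequence $(w_k)$. For each $k$, the pair $(\J_{A_1}(\cdot+w_k),\J_{B_1}(\cdot-w_k))$ is the pointwise limit in $j$ of $(\J_A(\cdot+w_k+t_jd),\J_B(\cdot-w_k-t_jd))$. Pointwise convergence of nonexpansive maps on $\HH$ is metrizable, so a diagonal sequence $v_k=w_k+t_{j(k)}d$ is suitable.
\end{proof}

\begin{remark}
Several questions are not settled here. Theorem~\ref{thm2} comes with no rate, and it is proved under \eqref{C2} only. We do not know whether \eqref{A1} is regularizing under \eqref{C1} alone. In infinite dimension we have no exact description of the pairs that admit a regularizing net. Finally, the extension in Proposition~\ref{propmono} is not claimed to be unique.
\end{remark}

\appendix

\section{A nonexistence result for finite formulas}\label{app}

It is shown in \cite[Appendix~A]{ABC} that $\prox_{f+g}$ is not given by a universal expression of a certain algebraic form. Here we consider arbitrary finite procedures and identify the points at which they can succeed.

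Let $S\subset\HH\times(0,+\infty)$ be finite. A pair $(\tilde f,\tilde g)\in\Gamma_0(\HH)^2$ with intersecting domains is \emph{$S$-compatible} if $\prox_{\gamma\tilde f}(z)=\prox_{\gamma f}(z)$ and $\prox_{\gamma\tilde g}(z)=\prox_{\gamma g}(z)$ for all $(z,\gamma)\in S$. We say that $\prox_{f+g}(x)$ is \emph{finitely determined} if, for some finite $S$, every $S$-compatible pair satisfies $\prox_{\tilde f+\tilde g}(x)=\prox_{f+g}(x)$. Consider a deterministic procedure, possibly adaptive, which accesses the two functions only through proximal evaluations and never returns a wrong value. If it stops on $(f,g,x)$, then its queries form such a set $S$.

\begin{proposition}\label{propfinite}
The value $\prox_{f+g}(x)$ is finitely determined if and only if $x\in\D(\prox^f_g)$.
\end{proposition}

\begin{proof}
We may assume that $\HH\neq\{0\}$. Let $p:=\prox_{f+g}(x)$. If $y\in\prox^f_g(x)$, then \eqref{eqchar} shows that $S=\{(y,1),(x+p-y,1)\}$ is suitable.

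Conversely, let $S=\{(z_i,\gamma_i)\mid1\leq i\leq N\}$ be suitable, with $N\geq1$. Set $p_i:=\prox_{\gamma_if}(z_i)$, $b_i:=(z_i-p_i)/\gamma_i\in\partial f(p_i)$ and
$$f_0:=\max_{1\leq i\leq N}\big(f(p_i)+\ps{b_i}{\cdot-p_i}\big)\leq f.$$
If $\tilde f\in\Gamma_0(\HH)$ satisfies $\tilde f\geq f_0$ and $\tilde f(p_i)\leq f(p_i)$ for all $i$, then $b_i\in\partial\tilde f(p_i)$, that is, $\prox_{\gamma_i\tilde f}(z_i)=p_i$. We define $g_0\leq g$ in the same way.

Assume that $f_0(p)=f(p)$. Then $\partial f_0(p)\subset\partial f(p)$. The pair $(f_0,g)$ is $S$-compatible and $f_0$ is continuous, so
$$x-p\in\partial(f_0+g)(p)=\partial f_0(p)+\partial g(p)\subset\partial f(p)+\partial g(p).$$
By \eqref{eqchar}, $x\in\D(\prox^f_g)$. The case $g_0(p)=g(p)$ is symmetric.

It remains to exclude the case where $f_0(p)<f(p)$ and $g_0(p)<g(p)$. In that case there are continuous affine functions $\ell<f$ and $\ell'<g$ with $\ell(p)>f_0(p)$ and $\ell'(p)>g_0(p)$. For all sufficiently small $d\in\HH$, the functions
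$$\tilde f:=\max\big(f_0,\ \ell+\ps{d}{\cdot-p}\big),\qquad\tilde g:=\max(g_0,\ell')$$
form an $S$-compatible pair, and they are affine near $p$. Hence $x-p=\nabla\ell+d+\nabla\ell'$ for all small $d$, which is impossible.
\end{proof}

\end{document}
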